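# Limits of Rank-Modulated Graphs for Clusters with Many Gaussian Noise Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian, Saligrama and Zhao modulate the degrees of a $k$-NN graph by density ranks so that RatioCut can find unbalanced clusters, and they support the method with a limit cut formula. We determine what the best possible modulation can recover in that large-sample limit. Our data consist of a fixed signal, with a positive $C^1$ density on a bounded domain, and $m$ independent Gaussian noise coordinates. As $m\to\infty$, RatioCut recovers a partition of the signal with vanishing error under some modulation if and only if it does so on the plain $k$-NN graph. The modulation may be any positive continuous function of the density and may change with $m$. If the signal has a larger Gaussian isoperimetric constant than the noise, every modulation gives optimal cuts that are asymptotically independent of the signal. We prove an analogous obstruction for the unnormalized Laplacian. Normalized cut also recovers nothing new while the ratio of maximum to mean degree is $e^{o(m)}$, and an example shows that $e^{O(m)}$ can suffice.

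## 1 Introduction and Motivation

Graph-based clustering builds a neighborhood graph on the sample and then cuts it. The result depends on which graph was built, even as the sample size tends to infinity [3]. Qian, Saligrama and Zhao [1] use this dependence as a design tool. Their rank-modulated degree (RMD) graph joins a point of density rank $p$ to $k\rho(p)$ neighbors, where $\rho(p)=\lambda+2(1-\lambda)p$. Cuts through density valleys become cheaper, which helps RatioCut separate proximal and unbalanced clusters. The method is developed further in [2].

The linear profile is one choice among many, and one might expect a steeper profile to do better. Density-dependent bandwidths [4], diffusion-map weights [5] and the weighted Laplacians of [6] offer similar freedom. The negative results we know treat particular constructions. Nadler and Galun [7] describe failures of normalized cut on multiscale data. Closest to our work, Chu, Miller, Walkington and Wang [8,9] give densities on which specific power weights produce poor spectral cuts. They also observe that some weights push the cut into the tails. Liehr [10] determines the Cheeger sets of two-component Gaussian mixtures without modulation. We know of no earlier lower bound that covers all density-dependent weights at once.

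We prove such a bound for a fixed signal observed with many independent Gaussian noise coordinates. Like the analysis in [1], it concerns the limit functionals, so the sample size tends to infinity first. Our main result is that no weight lets RatioCut consistently recover a partition that the $k$-NN graph misses. We assume no monotonicity and no bound on the weight, and the weight may be chosen with knowledge of the true partition.

Section 2 sets up the problem, and Section 3 describes the estimates on which the proofs rest. Section 4 states the theorems. Section 5 gives examples showing that their thresholds are sharp, and that RatioCut and normalized cut (NCut) respond differently to modulation.

## 2 Proximal & Unbalanced Clusters with Noise Coordinates

Let $D\subset\mathbb R^s$ be a bounded connected Lipschitz domain. Let $g$ be a probability density on $D$ that extends to a positive $C^1$ function near $\bar D$. The data have law $\mu$ with density
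$$f(x,z)=g(x)\varphi_m(z)\quad\text{on }\Omega=D\times\mathbb R^m,\qquad d=s+m,\tag{1}$$
where $\varphi_m$ is the standard Gaussian density. Other noise variances reduce to this case by rescaling. Apart from truncation, the Gaussian mixture in Section 2 of [1] is the case $s=m=1$.

We keep $g$ fixed and take $m$ large. Constants $C,c>0$ depend only on $g$ and on the partition under discussion.

**Limit Cuts:** A *weight* $\psi$ is a positive continuous function of the value of $f$. Write $F(a)=a(1-a)$. For $E\subset\Omega$ of locally finite perimeter with $0<\mu(E)<1$, put
$$Cut_\psi(E)=\int_{\partial^*E\cap\Omega}\psi f,\qquad R_\psi(E)=\frac{Cut_\psi(E)}{F(\mu(E))},\qquad h_\psi=\inf_E R_\psi(E).\tag{2}$$
The rank $p$ is a continuous increasing function of $f$. Up to a constant, the limit RatioCut in Theorem 2 of [1] is $R_\psi$ with
$$\psi=f^{-1/d}\rho(p)^{1+1/d}.\tag{3}$$
That theorem treats the linear profile, hyperplanes and compact supports. We take (2) and (3) as the definition of the population problem for all profiles and all sets. The $k$-NN graph is $\rho\equiv1$, and the $\epsilon$-graph is $\psi=f$.

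Given a second weight $\chi$ such that $\nu=\chi\mu$ is a probability measure, define $R_{\psi,\chi}$ and $h_{\psi,\chi}$ by using $\nu$ in the denominator. RatioCut is $\chi=1$. NCut, for a profile with $\int_0^1\rho=1$, is (3) together with $\chi=\rho(p)$. We measure the unevenness of $\chi$ by
$$H=\int\chi\log\chi\,d\mu\le\log\sup\chi .$$

**Signal Partitions and Recovery:** A *signal partition* is a set $A\subset D$ of finite perimeter with $0<g(A)<1$. We identify it with $A\times\mathbb R^m$ and write
$$P(A)=\int_{\partial^*A\cap D}g,\qquad R(A)=\frac{P(A)}{F(g(A))}.$$
Thus $R(A)$ is its value for the plain weight $\psi\equiv1$. Let $h_*$ be the infimum over $m\ge1$ of $h_\psi$ for that weight.

Sets $E_m$ are *asymptotically optimal* if $R_{\psi,\chi}(E_m)\le(1+o(1))h_{\psi,\chi}$. A sequence of weights *recovers* $A$ if, along some sequence $m\to\infty$, there are asymptotically optimal sets with $\nu(E_m\triangle A)\to0$.

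**Steeper Profiles:** Take $s=1$. Suppose a valley $x_U$ cuts off mass $y$, let $x_B$ be the median, and let $q=g(x_U)/g(x_B)$. As explained in [1], the valley beats the balanced cut when $q<4y(1-y)$. The weight $\psi=f^j$ replaces $q$ by $q^{j+1}$, in every dimension. If only these two cuts are compared, a steep weight therefore seems able to expose any valley.

**Why does modulation fail?** Up to a constant, $\log f=\log g(x)-|z|^2/2$. The second term fluctuates on the scale $\sqrt m$, as is typical of log-densities of products (compare [11]). A fixed bounded profile can then hardly distinguish a valley from a mode. The weight $f^j$ does distinguish them, but it puts nearly all the cut weight on a core that holds almost no data, and RatioCut can go around that core. The proofs must exclude every weight between these extremes, including weights with thin layers of very large values.

## 3 Comparing Cuts Level by Level: Main Steps

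The estimates in this section are proved in Lemmas 1–3 of the Appendix.

**(1) Level Coordinates:** Put
$$V=\log\frac{\max g}{g},\qquad r=\sqrt{|z|^2+2V(x)},\qquad t=r-\sqrt m,\qquad \omega=\sqrt m\,\frac z{|z|}.$$
Then $f\propto e^{-r^2/2}$, so weights are functions of $t$. Let $\mathbb S\subset\mathbb R^m$ be the sphere of radius $\sqrt m$. Give $X=D\times\mathbb S$ the product $\pi$ of $g$ and the uniform law. Let $\kappa$ be the density of $|z|-\sqrt m$. It converges locally uniformly to the $N(0,1/2)$ density.

Write $\mu_0=\pi\otimes\kappa\,dt$, and let $\nabla_0$ be the gradient of the product metric in $(x,\omega,t)$. On $|t|\le\sqrt m/2$, for a constant $C_0\ge1$,
$$\frac{d\mu}{d\mu_0},\ \ \frac{d\mu(\cdot\,|\,t)}{d\pi},\ \ \frac{|\nabla u|\,d\mu}{|\nabla_0u|\,d\mu_0},\ \ \frac{|\nabla u|^2d\mu}{|\nabla_0u|^2d\mu_0}\ \in[e^{-\epsilon(t)},e^{\epsilon(t)}],\qquad \epsilon(t)=C_0\frac{1+|t|}{\sqrt m}.\tag{4}$$
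The same comparison holds for perimeters. In addition,
$$\mathbb E_\mu e^{t^2/8}\le C,\qquad \mathbb E_\nu|t|\le C\sqrt{1+H}.\tag{5}$$
None of these errors involves $\psi$. The weight enters only through $M(t)=\psi(t)\kappa(t)$, and we write $M(J)=\int_JM\,dt$.

**(2) Isoperimetry within a Level:** Let $\Phi$ be the normal distribution function and $I=\varphi_1\circ\Phi^{-1}$. A weighted manifold has *Gaussian constant* $a$ if every set has perimeter at least $a$ times $I$ of its mass. For a product of two spaces with constants $a_1,a_2$, and a locally Lipschitz $u$ with values in $[0,1]$, Bobkov's inequality in the form given by Barthe and Maurey [12,13] reads
$$I\Big(\int u\Big)\le\int\sqrt{I(u)^2+|\nabla_1u|^2/a_1^2+|\nabla_2u|^2/a_2^2}.\tag{6}$$
In particular the product has constant $\min(a_1,a_2)$. The standard Gaussian has constant $1$, and $\mathbb S$ has constant $c_m=\sqrt{1-2/m}$ [14]. The best constant for the signal,
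$$c_g=\inf_A P(A)/I(g(A)),$$
is positive by the relative isoperimetric inequality in $D$.

Let $\bar h_m=\inf_{B\subset X}\mathrm{Per}_\pi(B)/F(\pi(B))$. Then
$$c\le\bar h_m\le h_0:=\min\Big\{\inf_AR(A),\sqrt{8/\pi}\Big\},\qquad \limsup_{m\to\infty}\bar h_m\le h_*.\tag{7}$$
Here $\sqrt{8/\pi}$ is the plain value of the noise cut $\{z_1<0\}$.

**(3) A Competing Cut:** Take a good set $B\subset X$ and keep only its part with $|t|<\tau$, where $\tau$ is uniform on $(0,T)$. For $1\le T\le\sqrt m/2$ and all weights, this gives
$$h_{\psi,\chi}\Big(1-C\frac{1+\mathbb E_\nu|t|}{T}\Big)_+^2\le\int_{-T}^Te^{\epsilon(t)}\Big(\bar h_m\Big(1-\frac{|t|}T\Big)+\frac2T\Big)M(t)\,dt.\tag{8}$$

## 4 Analysis

The first theorem identifies the partitions that some modulation can recover. All proofs are in the Appendix.

**Theorem 1.** *In model (1), the following are equivalent for a signal partition $A$.*

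*(i) RatioCut recovers $A$ for some sequence of weights $\psi_m$.*

*(ii) NCut recovers $A$ for some sequence of mean-one profiles with $\log\sup\rho_m=o(m)$.*

*(iii) RatioCut recovers $A$ on the $k$-NN graph.*

*(iv) $R(A)=h_*$.*

Suppose (iv) fails. By a diagonal argument, there is $\eta>0$ such that for all large $m$ and all $\psi$, every set with $R_\psi(E)\le(1+\eta)h_\psi$ has $\mu(E\triangle A)\ge\eta$. The bound therefore holds however $\lambda$, or the whole profile, is selected.

Next we give a condition under which the cut carries no information about the signal at all.

**Theorem 2.** *Assume $c_g>1$. For any weights $\psi_m$ and any asymptotically optimal RatioCuts $E_m$,*
$$\sup_{A\subset D}\big|\mu(E_m\cap A)-\mu(E_m)g(A)\big|\to0 .$$

For a fixed cut, which is the setting of Theorem 2 of [1], there is an explicit rate.

**Theorem 3.** *For every signal partition $A$ and all weights $\psi,\chi$,*
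$$\frac{R_{\psi,\chi}(A)}{h_{\psi,\chi}}\ge\Big(1-C\sqrt{\frac{1+H}{m}}\Big)\frac{R(A)}{h_0}.\tag{9}$$

RatioCut has $H=0$, so the possible gain in (9) is $O(m^{-1/2})$, however uneven the degrees are.

Finally we treat the spectral relaxation. Unnormalized Laplacians with density-dependent weights and bandwidths have limit energies of the form $\mathcal E(u)=\int\psi|\nabla u|^2d\mu$ [4,6]. Put $\xi_\psi=\inf_u\mathcal E(u)/\mathrm{Var}_\mu(u)$.

Let $\phi_0=1,\phi_1,\dots$ be orthonormal eigenfunctions of $\int_D|\nabla\phi|^2g$ in $L^2(g)$, with eigenvalues $0=\xi_0<\xi_1\le\cdots$. Put $\xi_*=\min(\xi_1,1)$. For $\psi\equiv1$ the Fiedler space is spanned by the $\phi_j$ with $\xi_j=\xi_*$, together with the noise coordinates if $\xi_*=1$.

**Theorem 4.** *Let $\psi$ be any weight. Let $u$ have mean $0$, variance $1$ and $\mathcal E(u)\le(1+1/m)\xi_\psi$. Then there are functions $a_j$ such that*
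$$\Big\|u-\sum_{j:\ \xi_j\le\xi_*}a_j(\omega,t)\phi_j(x)\Big\|_{L^1(\mu)}\le Cm^{-1/4}.$$
*If $\xi_1>1$, then $|\mathrm{Cov}_\mu(\Theta(u),1_A)|\le Cm^{-1/4}$ for every $A\subset D$ and every $1$-Lipschitz $\Theta:\mathbb R\to[0,1]$.*

Up to this error, no weight brings a new signal eigenfunction into the embedding.

## 5 Examples

### 5.1 Unbalanced Valleys

Return to the valley of Section 2. If $q>4y(1-y)$, the balanced cut has a smaller plain value. By Theorem 1, no modulation lets RatioCut recover the valley. By Theorem 3, the valley cut exceeds the optimum by a factor of at least $(1-Cm^{-1/2})\,q/(4y(1-y))$. So the criterion that motivates [1] remains necessary, with the unmodulated $q$.

Multiplying the standard deviation of the noise by $\sigma$ multiplies $c_g$ by $\sigma$ and $\xi_1$ by $\sigma^2$. Hence Theorem 2 and the last part of Theorem 4 apply to every signal once the noise has a sufficiently large fixed variance. This is the "parallel pancakes" geometry of [15].

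### 5.2 A Sharp Threshold

Let $D$ be an interval, let $g$ be even with its minimum at $0$, and take $A=\{x<0\}$. Every signal partition has perimeter at least $g(0)$. Therefore $c_g=\sqrt{2\pi}\,g(0)$ and $R(A)=\sqrt{8/\pi}\,c_g$.

By (6) and the inequality $I\ge\sqrt{8/\pi}\,F$ (Lemma 2), we get $h_*=\sqrt{8/\pi}\min(c_g,1)$. If $c_g\le1$, the $k$-NN graph recovers the valley. If $c_g>1$, the optimal RatioCuts of every modulation are asymptotically independent of it. The threshold in Theorem 2 is thus exact.

### 5.3 RatioCut versus NCut

Take $g(x)=\frac12+6x^2$ on $(-\frac12,\frac12)$. Then $c_g=R(A)/h_0=\sqrt{\pi/2}>1$, so RatioCut fails for every weight.

Now let $\psi=\chi\propto f^{\beta-1}$ with $1\le\beta\le2$. Then $\nu$ is the product of $g_\beta\propto g^\beta$ and a Gaussian of variance $1/\beta$, which has Gaussian constant $\sqrt\beta$. The argument of Section 5.2 gives
$$\frac{R_{\psi,\chi}(A)}{h_{\psi,\chi}}=\max\Big\{1,\ g_\beta(0)\sqrt{2\pi/\beta}\Big\}.\tag{10}$$

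For $\beta=2$ this is NCut with the profile $\rho\propto f$. Here $g_2(0)=5/24$, so (10) equals $1$ and the valley is exactly optimal for every $m$. The profile has $\sup\rho=\frac53\,2^{m/2}$. Thus $o(m)$ in Theorem 1(ii) cannot be replaced by $O(m)$.

For $1\le\beta\le\pi/2$ we have $g_\beta(0)\le g(0)$, and
$$H=\tfrac m2\big(\log\beta-1+1/\beta\big)+O((\beta-1)^2)\le Cm(\beta-1)^2.$$
So (10) is at most $\beta^{-1/2}R(A)/h_0\le(1-c\sqrt{H/m})R(A)/h_0$. The term $\sqrt{H/m}$ in (9) therefore has the correct order.

### 5.4 Comments on the Results

**Scope:** We prove nothing about finite samples, and the noise is always independent, isotropic and Gaussian. Theorem 1 rules out vanishing error. It gives no value for $\eta$ and does not rule out partial recovery when $c_g\le1$. Theorem 4 controls the embedding in $L^1$, so it does not cover rounding rules that depend on vanishingly small values of $u$.

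**Rates:** We do not claim that $m^{-1/4}$ is optimal, or that $m^{-1/2}$ is attained when $\chi=1$.

## 6 Conclusions

With many Gaussian noise coordinates, the limit RatioCut consistently recovers the same signal partitions under the best density-based modulation as on the $k$-NN graph. NCut can recover more, but only with exponentially uneven degrees. To improve on the $k$-NN graph in this model at moderate degree, the limit edge weights must depend on more than the value of the density.

## Appendix: Proofs of Theorems

We use standard facts on functions of bounded variation from [16]. Put $N(u)=\int\psi\,|Du|\,d\mu$. For $u$ with values in $[0,1]$, the coarea formula gives
$$N(u)\ge h_\psi\int_0^1F(\mu(u>\tau))\,d\tau=\frac{h_\psi}2\iint|u(a)-u(b)|\,d\mu(a)\,d\mu(b)\ge h_\psi\mathrm{Var}_\mu(u).\tag{11}$$
The same inequality holds on $X$ with constant $\bar h_m$.

Theorem 1(i) and Theorem 2 share the following set-up. Let $E=E_m$ be asymptotically optimal RatioCuts. Then $h_\psi>0$, and we scale $\psi$ so that $h_\psi=1$. Fix $T\ge2$ and put $W=[-2T,2T]$. The symbol $o(1)$ refers to $m\to\infty$ with $T$ fixed. On $W$ we have $\epsilon=o(1)$, and $\kappa$ is bounded above and below.

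By mollification, choose a locally Lipschitz $u:\Omega\to(0,1)$ with $N(u)\le N(1_E)+o(1)$. Define
$$\theta(t)=\int u\,d\pi,\qquad \iota(t)=\int I(u)\,d\pi,\qquad Q(t)=M(t)\int|\nabla_0u|\,d\pi .$$
For each $m$, the function $M$ is bounded on $W$. We can therefore take $u$ so close to $1_E$ that both $\|u-1_E\|_{L^1(\mu)}$ and $\int_WM\iota$ are $o(1)$. The function $\theta$ is absolutely continuous on $W$. By (4), (11) and $F\le I$,
$$\int_WQ\le F(\mu(E))+o(1)\le1,\qquad Q\ge M|\dot\theta|,\qquad Q\ge\bar h_mM\,(F(\theta)-\iota).\tag{12}$$

**Proof of Theorem 1:**

Clearly (iii) implies (i) and (ii). Lemma 4 shows that (iv) implies (iii). Always $R(A)\ge h_*$. So, by (7), it suffices to pass to a subsequence with $\bar h_m\to h>0$ and to deduce $R(A)\le h$ from (i) or from (ii). Taking complements, we assume $y=g(A)\le1/2$.

For each $\delta>0$ there is $\delta'>0$, independent of $m$, such that any function $w$ on $X$ with $\|w-1_A\|_{L^1(\pi)}\le\delta'$ has total variation at least $P(A)-\delta$. To see this, average $w$ over $\omega$ and use lower semicontinuity of total variation in $D$. Call a level $t$ *good* if the slice at that level is within $\delta'$ of $1_A$.

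*Assume (i),* and suppose $R(A)>h$. Fix $\delta$ such that $\Delta:=P(A)-\delta-hF(y)>0$. Also fix $0<y'<y$ and $L\ge1$, and decrease $\delta'$ so that $\delta'<y-y'$. The levels in $W$ that are not good for $u$ have total length $o(1)$. Choose good levels $T_\pm\in\pm[T,2T]$ and put $W'=[T_-,T_+]$. The argument has three steps.

*Step 1: no slice is nearly empty or nearly full.* For $t_0\in W$, split $u$ into $u1_{t<t_0}$ and $u1_{t>t_0}$. Their values of $N$ sum to at most $N(u)+(2+o(1))M(t_0)\theta(t_0)$.

Let $K$ be the $N(0,1/2)$ distribution function at $t_0$. The two variances sum to
$$F(yK)+F(y(1-K))+o(1)=F(y)+2y^2F(K)+o(1),$$
uniformly in $t_0$. Apply (11) to both pieces, use $N(u)\le F(y)+o(1)$, and repeat for $1-u$. For large $m$ this yields
$$M\min(\theta,1-\theta)\ge\tfrac12y^2F(K)\quad\text{on }W.\tag{13}$$

In particular $M\ge\gamma_1>0$ on $[-1,1]$, where $\gamma_1$ does not depend on $T$. By (12) and (13), the integrals of $|\dot\theta|/\theta$ and $|\dot\theta|/(1-\theta)$ over $W$ are bounded in terms of $T$. Since $W$ contains a good level, there is $c_T>0$ with $c_T\le\theta\le1-c_T$ on $W$.

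*Step 2: the cut gains nothing by narrowing at heavy levels.* Let $U=\{t\in W':\theta<y'\}$, which has length $o(1)$. We claim that
$$\bar h_mF(y')M(U)\le\int_UQ+\frac{\bar h_m}L+o(1).\tag{14}$$

Let $S=\{t\in U:|\dot\theta|\le L\}$. The image $\theta(S)$ lies in a Borel set $Z$ of length at most $L|U|=o(1)$. Define
$$\eta(t)=\int_{[\theta(t),\,y']\setminus Z}\frac{y'}{\tau^2}\,d\tau\quad(t\in U),\qquad \eta(t)=0\quad(t\notin U).$$
This is a variant of the reciprocal test function in Picone's identity. It is absolutely continuous, because $T_\pm\notin U$. It satisfies $0\le c_T\eta\le1$ and
$$\eta=\frac{y'}\theta-1+o(1)\ \text{ uniformly on }U,\qquad \theta|\dot\eta|\le1_{U\setminus S}\,\frac{y'}\theta|\dot\theta|\ \text{ a.e.}$$

The function $u(1-c_T\eta)$ has variance $F(y)+o(1)$. By (11), its value of $N$ is at least $N(u)-o(1)$. The product rule and (4) then give $\int\eta Q\le\int M\theta|\dot\eta|+o(1)$. Using $M|\dot\theta|\le Q$, we obtain
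$$\int_U\Big(\frac{y'}\theta-1\Big)Q\le\int_{U\setminus S}\frac{y'}\theta Q+o(1),\qquad\text{that is,}\qquad\int_S\frac{y'}\theta Q\le\int_UQ+o(1).$$

On $S$, the last inequality in (12) gives $(y'/\theta)Q\ge\bar h_mM\,(F(y')-\iota/c_T)$. On $U\setminus S$ we have $M\le Q/L$, so $M(U\setminus S)\le1/L$. Together these prove (14). The same argument applied to $1-u$ proves (14) for $U'=\{t\in W':1-\theta<y'\}$.

*Step 3: comparison with the competing cut.* The sets $U$ and $U'$ are disjoint and contain no good level. On the rest of $W'$ we have $F(\theta)\ge F(y')$. On the set $G$ of good levels in $W'$ we have $Q\ge(P(A)-\delta)M$, and $M(G)\ge\gamma_1$ by Step 1. Adding the contributions gives
$$F(y)+o(1)\ge\int_{W'}Q\ge\bar h_mF(y')M(W')+\big(P(A)-\delta-\bar h_mF(y')\big)M(G)-\frac{2\bar h_m}L-o(1).$$
Let $m\to\infty$, and then let $L\to\infty$ and $y'\uparrow y$. For every $T$ we obtain
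$$h\limsup_mM([-T,T])\le1-\frac{\Delta\gamma_1}{F(y)}.$$
But (8), with $\chi=1$ and $h_\psi=1$, gives
$$(h+2/T)\liminf_mM([-T,T])\ge(1-C/T)_+^2.$$
These inequalities contradict each other for large $T$. Hence $R(A)\le h$.

*Assume (ii).* Normalize (3) as $\psi=\rho^{1+1/d}\psi_0$, where $\psi_0=e^{(r^2-m)/(2d)}\propto f^{-1/d}$. Take $T=(m(1+\log\sup\rho))^{1/4}$. Then $T=o(\sqrt m)$, and $1+\mathbb E_\nu|t|=o(T)$ by (5).

On $[-T,T]$ we have $\epsilon=o(1)$, $\psi_0=1+o(1)$ and $\rho^{1/d}\le1+o(1)$. So $M([-T,T])\le1+o(1)$, and (8) gives $h_{\psi,\chi}\le h+o(1)$.

Consider the levels in $[-T,T]$ that are good for $1_{E_m}$ and have $\rho\ge1/m$. They carry $\nu$-mass $1-o(1)$, and on them $\psi\ge(1-o(1))\rho$. Slicing gives $Cut_\psi(E_m)\ge P(A)-\delta-o(1)$. Also $\nu(E_m)\to y$ by (4). Since $\delta$ is arbitrary, $R(A)\le h$. ∎

**Proof of Theorem 2:**

We replace each slice by a spherical cap of nearly the same mass, in the manner of Ehrhard symmetrization. Put
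$$b(t)=\int\sqrt{|\nabla_xu|^2/c_g^2+|\nabla_\omega u|^2}\,d\pi .$$
By (6), $b\ge c_m(I(\theta)-\iota)$. Since $Q\ge Mb$, (12) gives $\int_WMI(\theta)\le1$ for large $m$. Choose $T_\pm\in\pm[T,2T]$ at which $MI(\theta)\le1/T$, and put $W'=[T_-,T_+]$. Define
$$\Lambda=\int_{W'}M\sqrt{\dot\theta^2+I(\theta)^2}\,dt,\qquad \Gamma=\int_{W'}M\int|\nabla_xu|\,d\pi\,dt .$$

Split $|\nabla_0u|^2$ into $u_t^2$, the term $|\nabla_xu|^2/c_g^2+|\nabla_\omega u|^2$, and the term $(1-c_g^{-2})|\nabla_xu|^2$. Minkowski's inequality and (12) give
$$F(\mu(E))+o(1)\ge\int_{W'}Q\ge\sqrt{\Lambda^2+(1-c_g^{-2})\Gamma^2}-o(1).\tag{15}$$

Let $w(t)=\Phi^{-1}(\theta(t))$. On the levels in $W'$, define $E'=\{\omega_1<w(t)\}$. Beyond $T_+$, let $E'$ be everything if $\theta(T_+)>1/2$ and empty otherwise. Do the same beyond $T_-$.

The density $k_m$ of $\omega_1$ is at most $(1+o(1))\varphi_1$ (Lemma 2). So the part of the boundary over $W'$ costs at most
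$$(1+o(1))\int_{W'}M\,k_m(w)\sqrt{\dot w^2+1}\,dt\le(1+o(1))\Lambda .$$
Each end costs at most $2M\min(\theta,1-\theta)\le4/T$. The caps have mass $\theta+o(1)$ uniformly, so $|\mu(E')-\mu(E)|\le C/T+o(1)$ by (5).

Since $h_\psi=1$, it follows that $\Lambda\ge F(\mu(E))-C/T-o(1)$. With (15), this gives $\Gamma^2\le C/T+o(1)$.

Now fix $T_0\le T$. Applying (11) to the sets $\{t<t_0\}$ shows that $M\ge c(T_0)>0$ on $[-T_0,T_0]$. The $L^1$ Poincaré inequality in $D$ gives, for all $A$,
$$\Big|\int u\,(1_A-g(A))\,d\pi\Big|\le C\int|\nabla_xu|\,d\pi.$$
By (4), uniformly in $A$,
$$|\mu(E\cap A)-\mu(E)g(A)|\le C(T_0)\Gamma+\mu(|t|>T_0)+o(1).$$
Let $m\to\infty$, then $T\to\infty$, and then $T_0\to\infty$. ∎

**Proof of Theorem 3:**

Take $T=\sqrt m/(2C_0)$. On $[-T,T]$ the factor $e^{2\epsilon}$ is bounded, and
$$e^{2\epsilon(t)}\Big(1-\frac{|t|}T\Big)=e^{2C_0/\sqrt m}\,e^{|t|/T}\Big(1-\frac{|t|}T\Big)\le e^{2C_0/\sqrt m}.$$
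By (7) and (4), the right side of (8) is therefore at most
$$\Big(h_0+\frac C{\sqrt m}\Big)\int_{-T}^Te^{-\epsilon}M\,dt\le\Big(h_0+\frac C{\sqrt m}\Big)\frac{Cut_\psi(A)}{P(A)} .$$
The measures $\nu$ and $\mu$ have the same conditional laws given $t$. Hence (4) and (5) give $|\nu(A)-g(A)|\le C\sqrt{(1+H)/m}$. Substituting these bounds and (5) into (8) proves (9). ∎

**Proof of Theorem 4:**

The hypothesis forces $\xi_\psi>0$, so scale $\psi$ to make $\xi_\psi=1$. The form $\mathcal E-\mathrm{Var}_\mu$ is nonnegative, and its value at $u$ is at most $1/m$. By Cauchy–Schwarz, for every test function $w$,
$$\Big|\mathcal E(u,w)-\int uw\,d\mu\Big|\le m^{-1/2}\mathcal E(w)^{1/2}.\tag{16}$$

Put $T=\sqrt m/2$. All integrals in $t$ below are over $[-T,T]$, where $\epsilon$ is bounded. Let $\mathcal E_0(w)=\int M\int|\nabla_0w|^2d\pi\,dt$. Let $\xi_*+\gamma$ be the smallest $\xi_j$ exceeding $\xi_*$.

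For each $(\omega,t)$, let $v$ be the projection of $u$ onto the span of the $\phi_j$ with $\xi_j>\xi_*$. This projection is orthogonal for both $L^2(\mu_0)$ and $\mathcal E_0$. With $b(t)=\|v(\cdot,t)\|_{L^2(\pi)}$, we get
$$\mathcal E_0(v)+\int M(\dot b^2+b^2)+\int\kappa b^2\le C.\tag{17}$$

*Step 1: $v$ has small weighted norm.* We use an exponential cutoff, as in Agmon's decay estimates. Put $\alpha=\sqrt\gamma/2$ and $\zeta=(e^{-\alpha|t|}-e^{-\alpha T})_+$. Note that $\epsilon(t)e^{-\alpha|t|}\le Cm^{-1/2}$. By (4) and (17), replacing the true forms by the product forms costs $O(m^{-1/2})$ for both test functions below.

First take $w=\zeta^2v$ in (16). The identity $\nabla_0v\cdot\nabla_0(\zeta^2v)=|\nabla_0(\zeta v)|^2-\dot\zeta^2v^2$ gives
$$\int M\big[((\zeta b)')^2+(\xi_*+\gamma)\zeta^2b^2\big]\le\mathcal E_0(\zeta v)\le\int\kappa\zeta^2b^2+\int M\dot\zeta^2b^2+Cm^{-1/2}.$$

Next let $\phi=\phi_1$ if $\xi_1\le1$, and $\phi=\omega_1$ otherwise. Under $\pi$, this function has mean $0$, variance $1$ and Dirichlet energy at most $\xi_*$. Applying $\mathrm{Var}_\mu(w)\le\mathcal E(w)$ to $w=\zeta b\phi$ gives
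$$\int\kappa\zeta^2b^2\le\int M\big[((\zeta b)')^2+\xi_*\zeta^2b^2\big]+Cm^{-1/2}.$$

Adding the two inequalities yields $\gamma\int M\zeta^2b^2\le\int M\dot\zeta^2b^2+Cm^{-1/2}$. Since $\dot\zeta^2\le\frac\gamma2(\zeta^2+e^{-2\alpha T})$, we conclude from (17) and (4) that
$$\int_{|t|\le T}\psi\,e^{-2\alpha|t|}v^2\,d\mu\le Cm^{-1/2}.\tag{18}$$

*Step 2: $\psi$ is not small on average.* This is a Hardy–Muckenhoupt type bound. Put
$$\ell=e^{\alpha|t|},\qquad Y=\int_{|t|\le T}\frac{\ell^2}\psi\,d\mu<\infty.$$
Let $a(t)$ have $\mu$-mean zero and derivative $1_{|t|\le T}\,\ell/\psi$. Then $\mathrm{Var}_\mu(a)\le\mathcal E(a)\le CY$. Gaussian integration by parts in $z$ gives
$$c\sqrt m\,Y\le\int\ell\,z\cdot\nabla_za\,d\mu=\int a\,\big(\ell(|z|^2-m)-z\cdot\nabla_z\ell\big)\,d\mu\le C\sqrt{mY}.$$
The last step uses Cauchy–Schwarz, $|\nabla_z\ell|\le\alpha\ell$ and (5). Thus $Y\le C$.

By (18) and Cauchy–Schwarz, $\int_{|t|\le T}|v|\,d\mu\le Cm^{-1/4}$. By (5), $\int_{|t|>T}|u|\,d\mu\le Ce^{-cm}$. This proves the first claim, with $a_j=0$ for $|t|>T$.

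If $\xi_1>1$, only the term $a_0(\omega,t)$ remains. By (4) and (5), the law of $(x,\omega,t)$ is within $Cm^{-1/2}$ of $\mu_0$ in total variation. Under $\mu_0$, the signal $x$ is independent of $(\omega,t)$. The second claim follows. ∎

**Lemma 1.** *Estimates (4) and (5) hold.*

*Proof.* If $|t|\le\sqrt m/2$ and $m$ is large, then $|z|^2=r^2-2V\ge m/8$. So $(x,\omega,t)$ are $C^1$ coordinates there. Since $|z|\,d|z|=r\,dr$ at fixed $x$,
$$\log\frac{d\mu}{d\mu_0}=V+\frac{m-2}2\log\Big(1-\frac{2V}{r^2}\Big)=V\Big(1-\frac m{r^2}\Big)+O\Big(\frac1m\Big)=O\Big(\frac{1+|t|}{\sqrt m}\Big).$$
Normalizing at fixed $t$ gives the bound on the conditional law. With derivatives on the right taken in the new coordinates,
$$|\nabla u|^2=\Big|\nabla_xu+\frac{u_t\nabla V}r\Big|^2+\frac{|z|^2}{r^2}u_t^2+\frac m{|z|^2}|\nabla_\omega u|^2 .$$
Here $|\nabla V|/r=O(m^{-1/2})$. The logarithms of the other two coefficients are $O((1+|t|)/\sqrt m)$. This proves (4), and the statement for perimeters follows by approximation.

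The variable $t$ differs from $|z|-\sqrt m$ by a bounded amount, so Gaussian concentration gives the first part of (5). The entropy inequality $\mathbb E_\nu t^2/8\le H+\log\mathbb E_\mu e^{t^2/8}$ gives the second. ∎

**Lemma 2.** *We have $I\ge\sqrt{8/\pi}\,F$. For fixed $j$, the density of $(\omega_1,\dots,\omega_j)$ tends pointwise to $\varphi_j$ and is at most $(1+o(1))\varphi_j$ uniformly. The bounds (7) hold.*

*Proof.* Since $I''=-1/I$, the function $I-\sqrt{8/\pi}F$ is first concave and then convex on $[0,1/2]$. It vanishes at $0$, and it vanishes together with its derivative at $1/2$. It is therefore nonnegative, and it is symmetric about $1/2$.

The density in question is $c_{m,j}(1-|w|^2/m)_+^{(m-j-2)/2}$, where $c_{m,j}\to(2\pi)^{-j/2}$. Its ratio to $\varphi_j$ tends to $1$ pointwise and is largest at $|w|^2=j+2$. This proves the second claim.

By (6), $\bar h_m\ge\sqrt{8/\pi}\min(c_g,c_m)$. Signal partitions give $\bar h_m\le R(A)$. A hemisphere gives
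$$\bar h_m\le\frac{4\Gamma(m/2)}{\sqrt{\pi m}\,\Gamma((m-1)/2)}\le\sqrt{8/\pi}.$$

Finally, fix $\delta>0$. For some $j$ there is a locally Lipschitz, nonconstant $u:D\times\mathbb R^j\to[0,1]$ with $\int|\nabla u|\,d\mu\le(h_*+\delta)\mathrm{Var}_\mu(u)$. Apply (11) on $X$ to $u(x,\omega_1,\dots,\omega_j)$. Restriction to the sphere does not increase the gradient, so the second claim gives $\limsup\bar h_m\le h_*+\delta$. ∎

**Lemma 3.** *Inequality (8) holds.*

*Proof.* Let $B\subset X$ have mass $b\le1/2$. Put $E_\tau=\{(x,\omega)\in B,\ |t|<\tau\}$ and $\zeta=(1-|t|/T)_+$. By (4), the average of $Cut_\psi(E_\tau)$ over $\tau\in(0,T)$ is at most
$$\int_{-T}^Te^\epsilon\Big(\mathrm{Per}_\pi(B)\,\zeta+\frac bT\Big)M\,dt .$$

Let $n(\tau)=\int_{|t|<\tau}e^{-\epsilon}d\nu$. By (4), $\nu(E_\tau)\ge b\,n(\tau)$ and $1-\nu(E_\tau)\ge(1-b)\,n(T)$. The average of $n(\tau)$ is $\int\zeta e^{-\epsilon}d\nu$. This is at most $n(T)$ and at least $1-C(1+\mathbb E_\nu|t|)/T$. So the average of $F(\nu(E_\tau))$ is at least
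$$F(b)\Big(1-C\frac{1+\mathbb E_\nu|t|}T\Big)_+^2.$$
Now average the inequality $Cut_\psi(E_\tau)\ge h_{\psi,\chi}F(\nu(E_\tau))$ over $\tau$. Divide by $F(b)\ge b/2$ and take the infimum over $B$. ∎

**Lemma 4.** *For the $k$-NN weight $\psi_0=e^{(r^2-m)/(2d)}$, we have $R_{\psi_0}(A)\to R(A)$ for every signal partition $A$, and $\liminf h_{\psi_0}\ge h_*$.*

*Proof.* The first claim follows from $e^{V/d}\to1$ and
$$\mathbb E\,e^{(|z|^2-m)/(2d)}=e^{-m/(2d)}(1-1/d)^{-m/2}\to1 .$$

For the second, take $E$ with $\mu(E)\le1/2$. We have $\psi_0\ge e^{-1/2}$. If $\mu(E)\le\delta$, then (6) and the concavity of $I$ give
$$R_{\psi_0}(E)\ge e^{-1/2}\min(c_g,1)\,I(\delta)/\delta.$$
Fix $\delta$ so small that this exceeds $h_*$.

If $\mu(E)>\delta$, put $w=\min(\psi_0,1)$. Then $|\nabla w|\le(|z|+|\nabla V|)/d$ and $1-w\le|r^2-m|/(2d)$. Both have $\mu$-integral $O(m^{-1/2})$. Applying (11) with the plain weight to $w1_E$ gives
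$$Cut_{\psi_0}(E)\ge h_*F(\mu(E))-Cm^{-1/2}.$$
Since $F(\mu(E))\ge\delta/2$, the claim follows. ∎
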